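# Simultaneous MMSE Bounds Under Kullback–Leibler Divergence Constraints and Their Duality with Broadcast Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over a Kullback–Leibler divergence ball centered at a Gaussian distribution, the minimum mean squared error (MMSE) of a single estimation problem is minimized by another Gaussian. This paper asks how small the MMSEs of several problems, posed on the same joint distribution, can be at the same time. The best lower bound that holds for all block lengths is shown to be the Legendre dual of the rate-distortion function of a broadcast system whose decoders hold the observations as side information. For independent coordinates, it is an explicit function of the index coding rate. This rate also governs the decay of the MMSEs at large radii, for every reference and block length. Gaussian distributions remain extremal if the observations are nested, or if the radius is at most $\frac12\bigl(d\log\frac{d}{d-1}-1\bigr)$ in dimension $d$. Both conditions are sharp. Examples include closed-form bounds and a system in which the Gaussian decay exponent is too small by a factor of $d^{1-o(1)}$.

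## I. Introduction and Problem Formulation

The MMSE is the standard benchmark for estimating one random vector from another, but it can rarely be evaluated outside the Gaussian model. One remedy is to bound it over all distributions that are close to a Gaussian reference in Kullback–Leibler (KL) divergence. Worst-case results of this type are given in [4], [5]. In [2], the ball is placed around the input distribution of an additive channel, and [3] treats a weighted sum of MMSEs under the same input uncertainty. Fauß, Dytso and Poor [1] place the ball around the joint input-output distribution and find both extremes of the MMSE. Both are attained by Gaussian distributions.

A constraint on the joint distribution does not single out an input and an output. It restricts every estimation problem that can be posed on the joint vector, such as estimating the output from the input, a signal from either of two sensors, or each coordinate from its neighbors. The bound in [1] applies to each of these separately. It does not say how favorable one distribution can be to all of them, and this question does not seem to have been considered.

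The answer turns out to involve source coding for several decoders with side information [6]–[8] and index coding [9]. Several ingredients come from that literature. Expressions of the form "divergence plus rate-distortion function" are familiar from strong converse exponents [10]. Lemma 2 adapts Ahlswede's covering by permutations [11] to rotations. The last step of Lemma 3 is the known passage from guessing strategies to index codes [12]–[14]. Separating quantization from transmission is known to be optimal for independent sources [15], although here the coordinates may be arbitrarily dependent under the competing distributions.

To state the problem, let $Z$ be a random $d\times m$ matrix with distribution $P$, where $d\ge2$. Its rows $Z_1,\dots,Z_d$ are the coordinates of the system and $m$ is the block length. A *pattern* consists of $n$ pairs $(T_i,S_i)$ of disjoint subsets of $[d]=\{1,\dots,d\}$ with $T_i\neq\emptyset$. In problem $i$, the rows $X_i=Z_{T_i}$ are estimated from the rows $Y_i=Z_{S_i}$, so that

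$$
\mathrm{mmse}_i(P):=\frac1m E_P\bigl\|X_i-E_P[X_i\mid Y_i]\bigr\|^2 ,
$$

with the Frobenius norm. The reference is $P_0=\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$; a nonzero mean can be removed by translation. The ball of radius $\varepsilon$ consists of all $P$ with $D(P\Vert P_0^m)\le m\varepsilon$. For $\delta\in(0,\infty)^n$, the quantity of interest is

$$
\varepsilon_m(\delta):=\inf\Bigl\{\tfrac1m D(P\Vert P_0^m):\ \mathrm{mmse}_i(P)\le\delta_i\ \text{ for all } i\Bigr\}. \tag{1}
$$

Concatenating independent blocks shows that $m\varepsilon_m$ is subadditive. Hence

$$
\varepsilon_\infty(\delta):=\lim_{m\to\infty}\varepsilon_m(\delta)=\inf_m\varepsilon_m(\delta)
$$

describes the best bound that is valid at every block length, including $m=1$.

If $P$ has finite divergence, its differential entropy $h(P)$ and its second moment $\Sigma(P):=\frac1mE_P[ZZ^{\mathsf T}]\succ0$ are finite, and

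$$
\tfrac1mD(P\Vert P_0^m)=D(\Sigma(P)\Vert\Sigma_0)+\Delta(P). \tag{2}
$$

Here $D(\Sigma\Vert\Sigma_0):=D(\mathcal N(0,\Sigma)\Vert P_0)$, and

$$
\Delta(P):=\tfrac12\log\det\bigl(2\pi e\,\Sigma(P)\bigr)-\tfrac1mh(P)\ge0
$$

is the non-Gaussianity of $P$. By (2), the distribution $\mathcal N(0,\Sigma(P))^m$ lies in every ball that contains $P$. None of its MMSEs is smaller than that of $P$, so simultaneous upper bounds are always attained by Gaussians. Only lower bounds are considered below.

The results are stated in Section II and proved in Section III. Sections IV and V contain a discussion and examples, and Section VI concludes the paper.

## II. Main Results

It helps to recall the case $n=m=1$ first. If $\xi_1,\xi_2,\dots$ are the eigenvalues of the error covariance under $P_0$, the smallest MMSE in the ball is $\sum_k\xi_k/(1+\gamma\xi_k)$, where $\gamma\ge 0$ solves

$$
\sum_k\Bigl(\log(1+\gamma\xi_k)-\frac{\gamma\xi_k}{1+\gamma\xi_k}\Bigr)=2\varepsilon ,
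$$

and it is attained by a Gaussian [1].

For general patterns, consider the following coding problem. An encoder sees a matrix $Z$ with $N$ independent $\mathcal N(0,\Sigma)$ columns and broadcasts one of $M$ messages. Decoder $i$ estimates $X_i$ from the message and $Y_i$. Let $R(\Sigma,\delta)$ be the smallest $R$ such that, for every $\eta>0$, some code has $\log M\le N(R+\eta)$ and mean squared errors at most $N(\delta_i+\eta)$.

**Theorem 1.** For every pattern, the following statements hold.

(a) Every $P$ with finite divergence, at any block length, satisfies

$$
\Delta(P)\ \ge\ R\bigl(\Sigma(P),(\mathrm{mmse}_i(P))_i\bigr). \tag{3}
$$

(b) For every reference,

$$
\varepsilon_\infty(\delta)=\min_{\Sigma\succ0}\ \bigl\{D(\Sigma\Vert\Sigma_0)+R(\Sigma,\delta)\bigr\}. \tag{4}
$$

(c) Conversely, with the dependence on the reference made explicit,

$$
R(\Sigma,\delta)=\sup_{\Sigma_0\succ0}\ \bigl\{\varepsilon_\infty(\delta;\Sigma_0)-D(\Sigma\Vert\Sigma_0)\bigr\}. \tag{5}
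$$

The next result reduces (4) to a combinatorial quantity. An *index code* with alphabet sizes $q\in\mathbb N^d$ is a map $c$ on $\prod_j[q_j]$ such that $c(w)$ and $w_{S_i}$ determine $w_{T_i}$ for every $i$. Let $\chi(q)$ be the smallest number of values of such a map, and define

$$
\beta(r):=\lim_{t\to\infty}\frac1t\log\chi\bigl(\lceil e^{tr_1}\rceil,\dots,\lceil e^{tr_d}\rceil\bigr),\qquad r\in[0,\infty)^d .
$$

The function $\chi$ is monotone, submultiplicative and at most $\prod_jq_j$. Hence the limit exists, and $\beta$ is monotone, positively homogeneous, subadditive and at most $\sum_jr_j$. The number $\beta(\mathbf 1)\ge1$ is the broadcast rate of the pattern. Finally, let

$$
\psi(x):=\tfrac12(x-1-\log x).
$$

**Theorem 2.**

(a) Let $n=d$, $T_j=\{j\}$ and $\Sigma_0=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$, with arbitrary observation sets. Then

$$
\varepsilon_\infty(\delta)=\min_{v\in(0,\infty)^d}\Bigl\{\sum_{j}\psi\bigl(v_j/\sigma_j^2\bigr)+\beta(r)\Bigr\},\qquad r_j=\tfrac12\log^+\frac{v_j}{\delta_j}. \tag{6}
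$$

(b) For every pattern, every reference and every $m\in\{1,2,\dots,\infty\}$,

$$
\lim_{\delta\downarrow0}\ \frac{\varepsilon_m(\delta\mathbf 1)}{\frac12\log(1/\delta)}=\beta(\mathbf 1).
$$

It remains to decide when the Gaussian solution of [1] carries over. Say that $P'$ *dominates* $P$ if it has the same block length and neither its divergence nor any of its MMSEs exceeds that of $P$. The observations are *nested* if the sets $S_i$ are totally ordered by inclusion. Define

$$
\varepsilon_{\rm c}:=d\,\psi\bigl(1-\tfrac1d\bigr)=\tfrac12\Bigl(d\log\frac d{d-1}-1\Bigr).
$$

**Theorem 3.** Let $P$ lie in the ball of radius $\varepsilon$. Then $P$ is dominated by a distribution of the form $\mathcal N(0,\Sigma)^m$ in each of the following cases:

(a) the observations are nested;

(b) $\varepsilon\le\varepsilon_{\rm c}$.

Both conditions are sharp in the following sense.

(c) Suppose that the sets $S_i$ are not nested and that some coordinate belongs to none of them. Then there are targets $T_i$ and a reference such that, already for $m=1$, some $P$ of finite divergence is not dominated by any Gaussian.

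(d) Let $d\ge3$, $\Sigma_0=I$, $T_j=\{j\}$ and $S_j=[d]\setminus\{j\}$. For every $\varepsilon>\varepsilon_{\rm c}$, the ball contains, at some block length, a distribution that is not dominated by any Gaussian, even one with dependent columns.

## III. Proof of the Main Results

The function $R(\Sigma,\cdot)$ is nonincreasing, and it is convex by time sharing. Quantizing each principal component with distortion $c$ gives

$$
R(\Sigma,\delta)\le\tfrac12\log\det(\Sigma/c)\quad\text{if } \Sigma\succeq cI \text{ and } cd\le\min_i\delta_i. \tag{7}
$$

Thus $R$ is finite, and it is continuous in $\delta$. The proofs are based on the function

$$
H(\Sigma,\delta):=\tfrac12\log\det(2\pi e\Sigma)-R(\Sigma,\delta).
$$

Call a sequence of distributions $P_k$, with block lengths $m_k$ and finite entropies, *admissible* for $(\Sigma,\delta)$ if $\Sigma(P_k)\to\Sigma$ and $\limsup_k\mathrm{mmse}_i(P_k)\le\delta_i$ for all $i$. The first two lemmas identify $H$ as the largest entropy rate of such a sequence.

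**Lemma 1.** Some admissible sequence satisfies $\liminf_k h(P_k)/m_k\ge H(\Sigma,\delta)$.

*Proof.* Take a code of length $N$ with rate at most $R(\Sigma,\delta)+\eta$ and distortions at most $\delta_i+\eta$. Let $P_w$ be the distribution of $Z$ given that message $w$ is sent. Averaged over the message,

- $\Sigma(P_w)$ equals $\Sigma$;
- $h(P_w)/N$ is at least $H(\Sigma,\delta)-\eta$, since conditioning on the message lowers the entropy by at most $\log M$;
- $\mathrm{mmse}_i(P_w)$ is at most $\delta_i+\eta$.

All three quantities are also averaged when independent blocks are concatenated. Concatenate blocks with distributions $P_w$, in proportions that approximate the message probabilities, and let $\eta\downarrow0$. ∎

**Lemma 2.** Every admissible sequence satisfies $\limsup_k h(P_k)/m_k\le H(\Sigma,\delta)$.

*Proof.* Fix $s,\eta\in(0,1)$. Write $Q=\mathcal N(0,\Sigma)$ and $|z|=\|\Sigma^{-1/2}z\|$, and define

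$$
B:=\Bigl\{z\in\mathbb R^{d\times N}:\ \bigl\|\tfrac1N\Sigma^{-1/2}zz^{\mathsf T}\Sigma^{-1/2}-I\bigr\|_{\rm op}\le\eta\Bigr\}.
$$

Bounding the density of $Q^N$ from below on $B$ gives

$$
\tfrac1N\log\mathrm{vol}(B)\le\tfrac12\log\det(2\pi e\Sigma)+\tfrac12d\eta. \tag{8}
$$

By polar decomposition, for $z\in B$ the matrix $\Sigma^{-1/2}z$ lies within $\eta\sqrt{dN}$ of $\sqrt N U$ for some $U$ with orthonormal rows. Hence $|z|\le2\sqrt{dN}$, and for any $z,z'\in B$ there is an orthogonal $N\times N$ matrix $O$ with

$$
|z-z'O|\le2\eta\sqrt{dN}. \tag{9}
$$

Fix a large $k$ and put $P=P_k$, $m=m_k$. Concatenate $\ell$ independent blocks with distribution $P$, let $N=\ell m$, and let $f_i$ be the blockwise MMSE estimator. Let $A\subset B$ be the set on which each $f_i$ has squared error at most $N(\delta_i+\eta)$. For large $\ell$, the law of large numbers shows that, with probability at least $\frac12$, the concatenation lies in $A$ and its density is at most $e^{-\ell h(P)+N\eta}$. Therefore

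$$
\mathrm{vol}(A)\ge\tfrac12\exp\bigl(N(h(P)/m-\eta)\bigr). \tag{10}
$$

Next, the source is moved into $A$ by the random map

$$
\Phi(z):=\sqrt{1-s}\,zO+\sqrt s\,G,
$$

where $O$ is Haar distributed and $G\sim Q^N$ is independent of $O$. The density of $\Phi(z)$ is

$$
\kappa(a\mid z)=\text{const}\cdot E_O\exp\bigl(-|a-\sqrt{1-s}\,zO|^2/(2s)\bigr).
$$

It is unchanged when $a$ or $z$ is multiplied on the right by an orthogonal matrix.

Let $a,b,z,y\in B$. By (9), $b$ and $y$ can be rotated to lie within $2\eta\sqrt{dN}$ of $a$ and $z$. For every $O$, the squared norms in the two exponents then differ by at most $32\eta dN$, so that

$$
\kappa(a\mid z)\ge e^{-16\eta dN/s}\,\kappa(b\mid y).
$$

If $Z\sim Q^N$, then $\Phi(Z)\sim Q^N$, and for large $N$ both lie in $B$ with probability greater than $\frac12$. Thus $\kappa(b\mid y)\ge1/(2\,\mathrm{vol}(B))$ for some $b,y\in B$. It follows that, for every $z\in B$,

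$$
\Pr[\Phi(z)\in A]\ \ge\ p:=e^{-16\eta dN/s}\,\frac{\mathrm{vol}(A)}{2\,\mathrm{vol}(B)}. \tag{11}
$$

Draw $\lceil N/p\rceil$ independent maps $\Phi_w$. The encoder sends the first $w$ with $\Phi_w(Z)\in A$, or a failure symbol if there is none. On average over the maps, the failure probability is at most $Q^N(B^c)+e^{-N}\to0$. Fix maps that do no worse than this average.

Each $\Phi_w$ acts on the rows separately. Decoder $i$ can therefore compute the rows $S_i$ of $\Phi_w(Z)$, apply $f_i$, and invert $\Phi_w$ on the rows $T_i$. Its squared error is at most $N(\delta_i+\eta)/(1-s)$. After a failure it outputs zero, which contributes $o(N)$ by the Cauchy–Schwarz inequality. Combining (8), (10) and (11),

$$
R\Bigl(\Sigma,\frac{\delta+\eta\mathbf 1}{1-s}\Bigr)\le\tfrac12\log\det(2\pi e\Sigma)-\frac{h(P_k)}{m_k}+\eta\Bigl(1+\frac d2+\frac{16d}s\Bigr)
$$

for all large $k$. Let $k\to\infty$, then $\eta\downarrow0$, and then $s\downarrow0$. ∎

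The third lemma bounds the dependence that is needed to make the coordinates predictable.

**Lemma 3.** Let $C:=D(P\Vert P_1\times\dots\times P_d)<\infty$, where $P_j$ is the distribution of $Z_j$. Let $r\in[0,\infty)^d$ satisfy $r_j\le I(Z_j;Y_i)$ whenever $j\in T_i$. Then $\beta(r)\le C$.

*Proof.* Fix $\eta>0$ and a large integer $t$, and let $q_j=\lceil e^{t(r_j-2\eta)^+}\rceil$. Draw independent codewords $z_j(w_j)\sim P_j^t$ for $w_j\in[q_j]$. Let $\iota$ be the log-likelihood ratio of $P^t$ with respect to $\prod_jP_j^t$, and let $\iota_{ij}$ be the $t$-letter information density of $Z_j$ and $Y_i$.

Call a tuple *typical* if $\iota\le t(C+\eta)$ and $\iota_{ij}\ge t(r_j-\eta)$ for all $i$ and $j\in T_i$. Under $P^t$, this event has probability at least $\frac12$. A fixed tuple of codewords is therefore typical with probability at least $\frac12e^{-t(C+\eta)}$.

Let $\mathcal C$ be the set of all $w$ whose tuple is typical and for which there are no $i$, $j\in T_i$ and $w_j'\ne w_j$ with

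$$
\iota_{ij}\bigl(z_j(w_j'),z_{S_i}(w_{S_i})\bigr)\ge t(r_j-\eta).
$$

Given the tuple of $w$, Markov's inequality bounds the probability of each such event by $e^{-t(r_j-\eta)}$. Their union has probability at most $nd\,e^{-t\eta}\le\frac12$. Hence, for some choice of codewords, $\mathcal C$ contains at least a fraction $p=\frac14e^{-t(C+\eta)}$ of all $w$.

On $\mathcal C$, the entries $w_{S_i}$ determine $w_{T_i}$. The same holds on every translate of $\mathcal C$ in $\prod_j\mathbb Z_{q_j}$. By the union bound, $\lfloor p^{-1}\log\prod_jq_j\rfloor+1$ random translates cover this group with positive probability. The index of a translate that contains $w$ is an index code, so $\beta((r-2\eta\mathbf 1)^+)\le C+\eta$. Let $\eta\downarrow0$. ∎

### A. Proof of Theorem 1

Part (a) is Lemma 2 applied to a constant sequence. Together with (2), it shows that $\varepsilon_\infty(\delta)$ is at least the infimum of the expression in (4).

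For the opposite inequality, take the sequence of Lemma 1. By (2), the limit superior of its divergence per column is at most $D(\Sigma\Vert\Sigma_0)+R(\Sigma,\delta)$. Multiplying $Z$ by $\sqrt c$, with $c<1$, multiplies all MMSEs by $c$ and adds at most $\frac d2\log\frac1c$ to the divergence per column. The constraints in (1) then hold for large $k$, and $c\uparrow1$ gives the claim.

Concatenating admissible sequences for two matrices and applying Lemmas 1 and 2 shows that $H(\cdot,\delta)$ is concave, and hence continuous. Since $R\ge0$ and $D(\cdot\Vert\Sigma_0)$ has compact sublevel sets, the minimum in (4) is attained. This proves (b).

By (b), the supremum in (5) is at most $R(\Sigma,\delta)$. For the converse, note that

$$
D(\Sigma\Vert J^{-1})+R(\Sigma,\delta)=\tfrac12\mathrm{tr}(J\Sigma)-H(\Sigma,\delta)+\tfrac12\log\det(2\pi J^{-1}) \tag{12}
$$

for all $J\succ0$. Now let $J/2$ be a supergradient of $H(\cdot,\delta)$ at $\Sigma$. By (7), $H(\cdot,\delta)$ is bounded below on $\{\Sigma':\Sigma'\succeq\Sigma\}$, which forces $J\succeq0$.

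Put $J_t=J+tI$ with $t>0$. The matrix $\Sigma$ minimizes $\frac12\mathrm{tr}(J\Sigma')-H(\Sigma',\delta)$ over $\Sigma'$, so (4) and (12) give

$$
\varepsilon_\infty(\delta;J_t^{-1})\ge D(\Sigma\Vert J_t^{-1})+R(\Sigma,\delta)-\tfrac t2\mathrm{tr}\,\Sigma .
$$

Letting $t\downarrow0$ proves (c). ∎

### B. Proof of Theorem 2

*Part (a).* Let $P$ be feasible in (1), with finite divergence, and let $v_j=e^{2h(Z_j)/m}/(2\pi e)$. Since the reference is a product distribution,

$$
D(P\Vert P_0^m)=C+\sum_jD\bigl(P_j\Vert\mathcal N(0,\sigma_j^2I_m)\bigr).
$$

The Gaussian maximum entropy bound gives $E\|Z_j\|^2\ge mv_j$, so the $j$th summand is at least $m\psi(v_j/\sigma_j^2)$. The same bound gives $I(Z_j;Y_j)\ge\frac m2\log^+(v_j/\delta_j)=mr_j$. By Lemma 3, $C\ge m\beta(r)$, which proves "$\ge$" in (6).

Conversely, let $\Sigma=\mathrm{diag}(v)$. Quantize row $j$ with a Gaussian rate-distortion code of rate $r_j+\eta$ and apply an index code to the resulting indices. Each decoder can compute the indices of the rows that it observes, so $R(\Sigma,\delta)\le\beta(r)$. Now apply (4).

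*Part (b).* Let $\lambda$ be the largest eigenvalue of $\Sigma_0$ and put $c_0=\frac12\log(\lambda^d/\det\Sigma_0)$. Comparing densities gives

$$
\tfrac1mD(P\Vert P_0^m)\ge\tfrac1mD\bigl(P\Vert\mathcal N(0,\lambda I)^m\bigr)-c_0. \tag{13}
$$

As in part (a), the right-hand side is at least $\sum_j\psi(v_j/\lambda)+\beta(r)-c_0$, where $r_j=\frac12\log^+(v_j/\delta)$. Moreover, $r_j+\psi(v_j/\lambda)\ge\frac12\log\frac{\lambda}{e\delta}$. The properties of $\beta$ listed in Section II yield

$$
\varepsilon_\infty(\delta\mathbf 1)\ge\frac{\beta(\mathbf 1)}2\log\frac\lambda{e\delta}-c_0 .
$$

For the upper bound, let $m=1$ and $q=\lceil\sqrt{d/\delta}\,\rceil$. Divide the unit cube into $q^d$ congruent cells, indexed by $[q]^d$. Take an optimal index code, and let $P$ be uniform on the union of the cells that are mapped to its most frequent value. Under $P$, the observation $Y_i$ determines the cell indices of $X_i$, so $\mathrm{mmse}_i(P)\le d/q^2\le\delta$.

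The union has volume at least $1/\chi(q\mathbf 1)$, and the density of $P_0$ is bounded below on the cube. Hence

$$
\varepsilon_1(\delta\mathbf 1)\le\log\chi(q\mathbf 1)+O(1)=(\beta(\mathbf 1)+o(1))\log q .
$$

Since $\varepsilon_\infty\le\varepsilon_m\le\varepsilon_1$, the proof is complete. ∎

### C. Proof of Gaussian Extremality

*Theorem 3(a).* Extend the observation sets to a strictly increasing chain $\emptyset=S^0\subset\dots\subset S^L=[d]$, and let $N_l=S^l\setminus S^{l-1}$. Define

$$
V_l=E[Z\mid Z_{S^l}]-E[Z\mid Z_{S^{l-1}}],\qquad C_l=\tfrac1mE[V_lV_l^{\mathsf T}].
$$

The $V_l$ are martingale differences. Thus $\sum_lC_l\preceq\Sigma(P)$, and the averaged error covariance given $Z_{S^l}$ is $\sum_{k>l}C_k$. The rows $S^{l-1}$ of $V_l$ vanish, and its rows $N_l$ are the error in predicting $Z_{N_l}$ from $Z_{S^{l-1}}$. By the chain rule and the maximum entropy bound,

$$
\tfrac1mh(P)\le\sum_l\tfrac12\log\det\bigl(2\pi e\,(C_l)_{N_lN_l}\bigr). \tag{14}
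$$

Let $V_l'$ be independent zero-mean Gaussian vectors in $\mathbb R^d$ with covariances

$$
C_l'=(C_l)_{\cdot N_l}\,(C_l)_{N_lN_l}^{-1}\,(C_l)_{N_l\cdot}\preceq C_l,
$$

and put $Z'=\sum_lV_l'$. Each $V_l'$ vanishes on $S^{l-1}$ and is a linear function of its entries in $N_l$. Hence $Z'$ is a unit triangular transformation of these entries, and its entropy is the right-hand side of (14). Its covariance is $\sum_lC_l'\preceq\Sigma(P)$, and its error covariance given $Z'_{S^l}$ is $\sum_{k>l}C_k'\preceq\sum_{k>l}C_k$. Therefore $m$ independent copies of $Z'$ dominate $P$.

*Theorem 3(b).* Write $\Sigma=\Sigma(P)$ and $\Delta=\Delta(P)$. It is shown that $\mathcal N(0,e^{-2\Delta}\Sigma)^m$ dominates $P$.

Let $\Gamma_i$ and $\Xi_i$ be the averaged error covariances of problem $i$ under $P$ and under $\mathcal N(0,\Sigma)^m$, respectively. Then $\Gamma_i\preceq\Xi_i$. The chain rule for $m\Delta=D(P\Vert\mathcal N(0,\Sigma)^m)$ gives

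$$
\Delta\ge\tfrac12\log\det(2\pi e\,\Xi_i)-\tfrac1mh(X_i\mid Y_i)\ge\tfrac12\log\frac{\det\Xi_i}{\det\Gamma_i}.
$$

The eigenvalues of $\Xi_i^{-1}\Gamma_i$ are at most one and their product is at least $e^{-2\Delta}$. Hence $\Gamma_i\succeq e^{-2\Delta}\Xi_i$, which settles the comparison of the MMSEs.

For the divergence, put $x=\frac1d\mathrm{tr}(\Sigma_0^{-1}\Sigma)$ and $x_0=1-\frac1d$. By the AM–GM inequality and the convexity of $\psi$,

$$
\varepsilon_{\rm c}-\Delta\ \ge\ D(\Sigma\Vert\Sigma_0)\ \ge\ d\,\psi(x)\ \ge\ \varepsilon_{\rm c}-\frac{x-x_0}{2x_0}.
$$

Thus $dx\ge(d-1)(1+2\Delta)$. Since $(1+2\Delta)(1-e^{-2\Delta})\ge2\Delta$,

$$
D(e^{-2\Delta}\Sigma\Vert\Sigma_0)-D(\Sigma\Vert\Sigma_0)=d\Delta-\tfrac12dx\,(1-e^{-2\Delta})\le\Delta .
$$

The claim follows from (2). ∎

### D. Proof of Sharpness

*Theorem 3(c).* After relabeling, there are $a\in S_1\setminus S_2$ and $b\in S_2\setminus S_1$. Let $x$ be an unobserved coordinate and put $T_i=\{x\}$ for all $i$. For an integer $L$, let $P_0$ be the distribution under which $Z_x$, $Z_a-LZ_x$, $Z_b-LZ_x$ and the remaining coordinates are independent standard normal variables. Note that $\det\Sigma_0=1$.

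Define $P$ by

$$
Z_x=W/L+\sqrt\delta\,G,\qquad Z_a=W+U_a,\qquad Z_b=W+U_b .
$$

Here $W$ is uniform on $[L]$, the variables $U_a,U_b$ are uniform on $(-\frac12,\frac12)$, and $G$ and the remaining coordinates are standard normal, all independently. Each of $Z_a$ and $Z_b$ reveals $W$, so the first two MMSEs are at most $\delta$. The entropy of $(Z_x,Z_a,Z_b)$ is $\log L+\frac12\log(2\pi e\delta)$. Hence, for small $\delta$,

$$
D(P\Vert P_0)\le\tfrac12\log\tfrac1\delta-\log L+\log2\pi+\tfrac1{12}+\bigl(L^2+\tfrac12\bigr)\delta\le\tfrac12\log\tfrac1\delta-\log L+2. \tag{15}
$$

Now let $P'$ be a Gaussian whose first two MMSEs are at most $\delta$. Condition on the coordinates in $S_1\cap S_2$, discard those outside $S_1\cup S_2\cup\{x\}$, and remove the mean. These steps do not increase the divergence or change the two MMSEs. It can therefore be assumed that $Z=(Z_x,Y_1,Y_2)$ has zero mean and that $S_1\cap S_2=\emptyset$.

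Let $K$, $K_1$ and $K_2$ be the covariances of $Z$, $Y_1$ and $Y_2$. Let $u=\mathrm{Var}(Z_x)$ and $k=|S_1|+|S_2|$. Then

$$
\det K\le\det K_1\cdot\mathrm{Var}(Z_x\mid Y_1)\cdot\det\mathrm{Cov}(Y_2\mid Z_x)\le\delta\min\{1,\delta/u\}\det K_1\det K_2 ,
$$

and $2D(P'\Vert P_0)=\mathrm{tr}(\Sigma_0^{-1}K)-(k+1)-\log\det K$. Put $\theta=\delta^{1/4}$ and distinguish two cases.

If $u\ge\theta^2$, use that $\mathrm{tr}(\Sigma_0^{-1}K)$ is at least a fixed positive multiple of $\mathrm{tr}K_1+\mathrm{tr}K_2$. This gives $2D(P'\Vert P_0)\ge\frac32\log\frac1\delta-O(1)$.

If $u<\theta^2$, the inequality $(y-z)^2\ge(1-\theta)y^2-z^2/\theta$ gives

$$
\mathrm{tr}(\Sigma_0^{-1}K)\ge(1-\theta)(\mathrm{tr}K_1+\mathrm{tr}K_2)-2L^2\theta .
$$

Minimizing over $K_1$ and $K_2$ yields $2D(P'\Vert P_0)\ge\log\frac1\delta-1+k\log(1-\theta)-2L^2\theta$.

In both cases,

$$
D(P'\Vert P_0)\ge\tfrac12\log\tfrac1\delta-\tfrac12-o(1)\qquad(\delta\downarrow0). \tag{16}
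$$

For $L=13$ and small $\delta$, this exceeds (15).

*Theorem 3(d).* Let $v=1-\frac1d$ and $g(\delta)=\varepsilon_{\rm c}+\frac12\log(v/\delta)$. The modular sum of all messages is an index code, so $\beta(\mathbf 1)=1$. By (6), $\varepsilon_\infty(\delta\mathbf 1)\le g(\delta)$ for $\delta<v$.

Let $Z_{-j}$ denote all rows except row $j$, and let $D_j$ be the divergence of its distribution from $\mathcal N(0,vI)$. For any $P$ with finite divergence,

$$
-h(P)=D_j-\frac{(d-1)m}2\log(2\pi v)-\frac{E\|Z_{-j}\|^2}{2v}-h(Z_j\mid Z_{-j}).
$$

Averaged over $j$, the second-moment term becomes $-\frac12E\|Z\|^2$, which cancels the corresponding term of the divergence. If all MMSEs are at most $\delta$, it follows that

$$
\tfrac1mD(P\Vert P_0^m)\ge g(\delta)+\frac1{dm}\sum_jD_j. \tag{17}
$$

Given $\varepsilon>\varepsilon_{\rm c}$, let $\delta_*<v$ solve $g(\delta_*)=\varepsilon$, and let $\delta_k<v$ decrease strictly to $\delta_*$. For each $k$, the ball contains a distribution, of some block length $m=m_k$, whose MMSEs are at most $\delta_k$. Suppose that each of these is dominated by a Gaussian, with $dm\times dm$ covariance $K$. By (17), these Gaussians satisfy $D_j=o(m)$ as $k\to\infty$.

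For every $\alpha>0$, there is a constant $c_\alpha$ with $|x-1|\le\alpha+c_\alpha\psi(x)$ for all $x>0$. Applying this to eigenvalues shows that the submatrix of $K/v-I$ belonging to $Z_{-j}$ has nuclear norm $o(m)$. Since $d\ge3$, every $m\times m$ block lies in one of these submatrices. Hence $K/v-I$ itself has nuclear norm $o(m)$.

For fixed $\alpha\in(0,1)$, the spectral projection $\Pi$ of $K$ onto the eigenvalues of at least $(1-\alpha)v$ therefore has corank $o(m)$. The estimation error of the first row is obtained by applying a matrix $M=[\,I_m\ \ *\,]$ to the centered and stacked rows. All $m$ singular values of $M$ are at least one, so

$$
m\delta_k\ge\mathrm{tr}(MKM^{\mathsf T})\ge(1-\alpha)v\,\|M\Pi\|^2\ge(1-\alpha)v\,(m-o(m)).
$$

Letting $k\to\infty$ and $\alpha\downarrow0$ gives $\delta_*\ge v$, a contradiction. ∎

## IV. Discussion

### A. Optimizing the Reference

In [1], the lower bound is applied to a given distribution by searching for the best Gaussian reference. Theorem 1 identifies the outcome of this search for any pattern. By (2), each reference gives the inequality

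$$
\Delta(P)\ge\varepsilon_\infty\bigl((\mathrm{mmse}_i(P))_i;\Sigma_0\bigr)-D(\Sigma(P)\Vert\Sigma_0),
$$

and by (5), the supremum over $\Sigma_0$ is exactly (3).

In words, $\Delta$ nats of non-Gaussianity are worth at most a public message of $\Delta$ nats about a Gaussian source with the same second moment. By Lemma 1, they can be worth that much. Every converse for the broadcast problem is thus an MMSE inequality for arbitrary distributions at block length one.

### B. Symmetric Patterns

When all coordinates play the same role, (6) can be solved. Let $\omega_0(t)$ be the solution of $\psi(\omega)=t$ in $(0,1]$, which is the Lambert W expression that appears in [1].

**Corollary 1.** Let $\Sigma_0=I$ and $T_j=\{j\}$, and suppose that the symmetries of the pattern act transitively on the coordinates. Put $b=\beta(\mathbf 1)/d$ and $\varepsilon_b=d\,\psi(1-b)$, with $\varepsilon_b=\infty$ if $b=1$. Then the infimum of $\max_j\mathrm{mmse}_j(P)$ over the balls of radius $\varepsilon$ at all block lengths is

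$$
\begin{cases}
\omega_0(\varepsilon/d), & \varepsilon\le\varepsilon_b,\\[2pt]
(1-b)\exp\bigl(-2(\varepsilon-\varepsilon_b)/\beta(\mathbf 1)\bigr), & \varepsilon>\varepsilon_b .
\end{cases}
$$

*Proof.* For equal levels $\delta$, the objective in (6) is convex in $(\log v_j)_j$ and invariant under the symmetries. It therefore has a minimizer with equal entries. For $\delta\le1$, the function $\psi(v)+\frac b2\log^+(v/\delta)$ is minimized at $v=\max\{\delta,1-b\}$. Solving for $\delta$ gives the result. ∎

Below $\varepsilon_b$, it is optimal to shrink all variances and to ignore the observations. Above $\varepsilon_b$, the variances stay at $1-b$ and the remaining divergence is spent on an index code. For example, if five coordinates on a ring are each estimated from their two neighbors, then $\beta(\mathbf 1)=\frac52$ [16]. The bound is then $2e^{-1-4\varepsilon/5}$ for all $\varepsilon\ge\frac52(\log2-\frac12)$.

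### C. Equivalence with Index Coding

The argument used for Theorem 2(b) shows that (6) satisfies

$$
\beta\Bigl(\bigl(\tfrac12\log^+\tfrac{\sigma_j^2}{e\delta_j}\bigr)_j\Bigr)\le\varepsilon_\infty(\delta)\le\beta\Bigl(\bigl(\tfrac12\log^+\tfrac{\sigma_j^2}{\delta_j}\bigr)_j\Bigr).
$$

With $\delta_j=e^{-2tr_j}$, it follows that $\varepsilon_\infty/t\to\beta(r)$ as $t\to\infty$. The MMSE bound and the function $\beta$ thus determine each other. Any formula for simultaneous MMSE bounds that covers all patterns would also solve the index coding problem.

## V. Examples

### A. Estimation in Both Directions

Let $Z=(X,Y)$ as in [1], and estimate $X$ from $Y$ as well as $Y$ from $X$. Let $\Xi_1(\Sigma)$ and $\Xi_2(\Sigma)$ be the two conditional covariances, and let $\rho(\Xi,\delta)$ be the rate-distortion function of $\mathcal N(0,\Xi)$, given by reverse water-filling.

Decoder $i$ alone needs the rate $\rho(\Xi_i,\delta_i)$, and for Gaussian sources a Wyner–Ziv code achieves it [17]. Each decoder can compute the message intended for the other, so it suffices to broadcast the modular sum of the two messages, as in [18]. For every reference, (4) therefore becomes the finite-dimensional problem

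$$
\varepsilon_\infty(\delta)=\min_{\Sigma\succ0}\Bigl\{D(\Sigma\Vert\Sigma_0)+\max_{i=1,2}\rho\bigl(\Xi_i(\Sigma),\delta_i\bigr)\Bigr\}.
$$

### B. One Signal and Two Sensors

Under the reference, let $Y_i=\sqrt s\,X+N_i$, where $X,N_1,N_2$ are independent standard normal variables and the signal-to-noise ratio (SNR) satisfies $s>\frac12$. Each sensor estimates $X$ on its own. Then

$$
\varepsilon_\infty(\delta,\delta)=\frac12\log\frac{8s}{e(1+2s)^2\,\delta}\qquad\text{for }\ \delta\le\xi:=\frac{2s-1}{2s(2s+1)}. \tag{18}
$$

To prove this, put $t=\frac{1+2s}2$, $\tau=\frac{1+2s}{4s}$ and $c=\frac{1+2s}{2\sqrt s}$. These constants satisfy

$$
x^2+\sum_i(y_i-\sqrt s\,x)^2=\sum_i\Bigl(\frac{y_i^2}{2t}+\frac{(y_i-cx)^2}{2\tau}\Bigr).
$$

Average the inequality $h(P)\le h(Y_1)+h(X\mid Y_1)+h(Y_2\mid X)$ over the two orders of the sensors. Bound $h(Y_i)$ and $h(Y_i\mid X)$ by the cross-entropies with respect to $\mathcal N(0,tI)$ and $\mathcal N(cX,\tau I)$, and bound $h(X\mid Y_i)$ by $\frac m2\log(2\pi e\delta)$. The quadratic terms cancel against those of the divergence, which leaves $\frac1mD(P\Vert P_0^m)\ge-\frac12\log(et\tau\delta)$. This is the right-hand side of (18).

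All of these inequalities are equalities at $\delta=\xi$ for the Gaussian under which $X$ has variance $\frac{2s-1}{2s+1}$ and the $Y_i-cX$ are independent noises of variance $\tau$. For this source, one Wyner–Ziv code of rate $\frac12\log(\xi/\delta)$ serves both decoders. Now (4) gives (18).

For large $\varepsilon$, the bound of [1] for one sensor is approximately $e^{-2\varepsilon-1}/(1+s)$. By (18), the best simultaneous MMSE is $\frac{8s}{(1+2s)^2}e^{-2\varepsilon-1}$, so the second sensor costs less than a factor of two. In contrast, the proof of (16), which holds for any real $L=\sqrt s$, shows that Gaussians on $\mathbb R^3$ cannot go below $(1-o(1))e^{-2\varepsilon-1}$. They lose the entire benefit of a high SNR.

### C. A Large Gap in the Exponent

This example uses the Frankl–Wilson graph [20] and follows the idea by which Lubetzky and Stav [19] separate linear from nonlinear index codes. Let $m=1$ and let the reference be arbitrary.

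For a prime $p$, index the coordinates by the subsets of $[p^3]$ of size $p^2-1$. Estimate coordinate $A$ from all $B\ne A$ with $|A\cap B|\equiv-1\pmod p$. Put $\nu=\sum_{k<p}\binom{p^3}k$, so that $\nu=d^{o(1)}$ as $p\to\infty$. Over any field, a matrix whose entries are given by a polynomial of degree less than $p$ in $|A\cap B|$ has rank at most $\nu$, as can be seen by expanding in multilinear monomials. Consider

$$
F_{AB}=\prod_{j=0}^{p-2}\bigl(|A\cap B|-j\bigr)\ \text{ over }\mathbb F_p,\qquad
F'_{AB}=\prod_{j=1}^{p-1}\bigl(|A\cap B|-jp+1\bigr)\ \text{ over }\mathbb R .
$$

The entry $F_{AB}$ is nonzero exactly when $B=A$ or $B\in S_A$. Hence $w\mapsto Fw$ is an index code, and $\beta(\mathbf 1)\le\nu$. By Theorem 2(b), the smallest simultaneous MMSE is at most $\exp(-(2-o(1))\varepsilon/\nu)$ as $\varepsilon\to\infty$.

Now let a Gaussian with covariance $K$ have all MMSEs at most $\delta$. Its error vector is obtained by applying a matrix $M$ to the centered vector $Z$. This matrix has unit diagonal, is otherwise supported on the pattern, and satisfies $\mathrm{tr}(MKM^{\mathsf T})\le d\delta$. Since $F'_{AB}=0$ for $B\in S_A$, the entrywise product $M\circ F'$ is a fixed nonzero multiple of $I$.

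Let $\Pi$ project onto the eigenvalues of $K$ that are at most $c\delta$. Then $\|M-M\Pi\|^2\le d/c$. For a large constant $c$, depending only on $p$, the matrix $(M\Pi)\circ F'$ is therefore invertible, and so $\nu\cdot\mathrm{rank}\,\Pi\ge d$. By (13), the divergence is at least $\frac d{2\nu}\log\frac1\delta-O(1)$.

Thus the simultaneous MMSE decays with exponent at least $2/d^{o(1)}$ over the whole ball, but with exponent at most $2/d^{1-o(1)}$ over its Gaussian members.

## VI. Conclusions and Outlook

The MMSEs of several estimation problems have been minimized simultaneously over a KL divergence ball around a joint Gaussian distribution. The best bound that holds for all block lengths is dual to a broadcast rate-distortion function, and it reduces to index coding when the reference has independent coordinates. Gaussian distributions attain it for nested observations and up to a sharp universal radius, and they can be far from optimal otherwise.

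The following questions are not settled here.

- At a fixed block length, and outside the cases of Theorem 3(a) and (b), the results give a lower bound and the exact exponent, but not the exact minimum. The speed at which $\varepsilon_m$ approaches $\varepsilon_\infty$ is of interest.
- The radius $\varepsilon_{\rm c}$ is sharp over all patterns and references. For a given pattern and reference, Gaussians may remain extremal up to a much larger radius.
- Lemma 2 uses the rotation invariance of the Gaussian reference and of the squared error. Other references and loss functions would require a different symmetry.

## References

[1] M. Fauß, A. Dytso, and H. V. Poor, "MMSE bounds under Kullback–Leibler divergence constraints on the joint input-output distribution," arXiv:2006.03722, 2020.

[2] M. Fauß, A. Dytso, A. M. Zoubir, and H. V. Poor, "Tight MMSE bounds for the AGN channel under KL divergence constraints on the input distribution," arXiv:1804.10151, 2018.

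[3] M. Fauß, A. M. Zoubir, A. Dytso, H. V. Poor, and K. G. Nagananda, "Tight bounds on the weighted sum of MMSEs with applications in distributed estimation," arXiv:1902.07423, 2019.

[4] B. C. Levy and R. Nikoukhah, "Robust least-squares estimation with a relative entropy constraint," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] M. Zorzi, "On the robustness of the Bayes and Wiener estimators under model uncertainty," arXiv:1508.01904, 2015.

[6] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[7] A. H. Kaspi, "Rate-distortion function when side-information may be present at the decoder," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[8] S. Unal and A. B. Wagner, "Vector Gaussian rate-distortion with variable side information," arXiv:1612.03455, 2016.

[9] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

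[10] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[11] R. Ahlswede, "Coloring hypergraphs: A new approach to multi-user source coding, I and II," *J. Combin. Inform. System Sci.*, vols. 4 and 5, 1979–1980.

[12] S. Riis, "Information flows, graphs and their guessing numbers," *Electron. J. Combin.*, vol. 14, 2007.

[13] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, "Broadcasting with side information," in *Proc. IEEE FOCS*, 2008.

[14] A. Mazumdar, "Storage capacity of repairable networks," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[15] C. Tian, J. Chen, S. N. Diggavi, and S. Shamai, "Optimality and approximate optimality of source-channel separation in networks," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

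[17] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder—II: General sources," *Inf. Control*, vol. 38, 1978.

[18] R. Timo, A. Grant, and G. Kramer, "Lossy broadcasting in two-way relay networks with common reconstructions," arXiv:1011.4725, 2010.

[19] E. Lubetzky and U. Stav, "Nonlinear index coding outperforming the linear optimum," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[20] P. Frankl and R. M. Wilson, "Intersection theorems with geometric consequences," *Combinatorica*, vol. 1, 1981.
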